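# Data processing for Rényi relative entropies of nearby quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum divergence can violate the data-processing inequality while its Fisher information matrix satisfies it. I ask whether such a divergence still obeys data processing whenever $e^{-r}\sigma\le\rho\le e^{r}\sigma$, for some $r>0$ independent of the states, the channel, and the dimension. I answer this question for all $\alpha$-$z$, log-Euclidean, and geometric Rényi relative entropies. Outside the known region of global data processing, the $\alpha$-$z$ quantity has this property exactly when $0<\alpha<1$ and $z>1/2$, or when $1<\alpha\le2$ and $z>\alpha$. In particular, there is a threshold at $\alpha=2$ that the information matrix does not detect. The log-Euclidean quantity with $\alpha>1$ and the geometric quantity with $\alpha>2$ never have the property, although their information matrices obey data processing. The main tool is an exact formula for the loss of the $\alpha$-$z$ trace functional under a channel, written in terms of divided differences.

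## 1 Introduction

### 1.1 Background

The data-processing inequality requires that a divergence not increase when the same channel acts on both of its arguments. For the $\alpha$-$z$ Rényi relative entropies $D_{\alpha,z}$ [AD15], the parameters for which it holds were determined by Zhang [Zha20a], following work including [Hia13, FL13, Bei13, CFL18]. His theorem has since been extended to positive maps and von Neumann algebras [HJ24]. The additive Rényi divergences obeying data processing have also been characterized [Roy27]. These results concern arbitrary pairs of states.

Infinitesimally close states behave differently. Wilde [Wil25] computed the Hessians of the $\alpha$-$z$, log-Euclidean, and geometric Rényi relative entropies. He observed that the last two yield the Kubo–Mori and right-logarithmic-derivative information matrices at every order. These Hessians therefore obey data processing at orders where the divergences do not.

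This observation suggests a question that, to my knowledge, has not been studied: does data processing persist at a positive distance between the states? I measure distance by the Thompson metric
$$
d(\rho,\sigma):=\min\{r\ge0:e^{-r}\sigma\le\rho\le e^{r}\sigma\}.
$$
This is the symmetrized max-relative entropy, and it does not increase under channels.

Define the *data-processing radius* $R(\boldsymbol D)$ of a divergence $\boldsymbol D$ as the supremum of all $r\ge0$ such that
$$
d(\rho,\sigma)\le r\quad\Longrightarrow\quad \boldsymbol D(\mathcal N(\rho)\|\mathcal N(\sigma))\le \boldsymbol D(\rho\|\sigma)
$$
for all positive definite states and all channels $\mathcal N$, in all finite dimensions.

A Taylor expansion alone cannot show that the radius is positive. Its second-order loss is arbitrarily small for nearly reversible channels, and the states can have arbitrarily small eigenvalues.

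### 1.2 Summary of results

The divergences in the following theorem are defined in Section 2.1. The column $R=\infty$ is Zhang's theorem, and the contribution here is the division of all remaining parameters.

**Theorem 1.** *The radius $R=R(D_{\alpha,z})$ is as follows.*

| Order | $R=\infty$ | $0<R<\infty$ | $R=0$ |
|---|---|---|---|
| $0<\alpha<1$ | $z\ge\max\{\alpha,1-\alpha\}$ | $\frac12<z<\max\{\alpha,1-\alpha\}$ | all other $z$ |
| $1<\alpha\le2$ | $\frac\alpha2\le z\le\alpha$ | $z>\alpha$ | $z<\frac\alpha2$ |
| $\alpha>2$ | $\alpha-1\le z\le\alpha$ | no $z$ | all other $z$ |

*The log-Euclidean Rényi relative entropy has radius zero for every $\alpha>1$. The geometric Rényi relative entropy has radius zero for every $\alpha>2$.*

The proof has four parts:

- Theorem 7 expresses the data-processing loss exactly through quadratic forms of divided differences. The functions involved add up to the function defining the $\alpha$-$z$ information matrix, up to affine normalization.
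- Theorem 9 proves that the radius is positive in the two new regions. It follows that the corresponding trace functionals are jointly concave or convex on a cone around the diagonal, with an aperture independent of the dimension.
- Theorem 11 proves that the radius vanishes for all other parameters. For $z=\frac12\ne\alpha<1$ and for $z>\alpha>2$, this happens even though the information matrix obeys data processing.
- Theorem 13 treats the log-Euclidean and geometric quantities.

### 1.3 Paper organization

Section 2 collects definitions and analytic tools. Section 3 derives the loss formula, and Section 4 uses it to obtain positive radii. Sections 5 and 6 contain the counterexamples, and Section 7 lists open questions. The analytic lemmas are proved in Appendices A and B.

## 2 Preliminaries

All Hilbert spaces on which states act are finite dimensional. The output of a channel $\mathcal N$ is restricted to the support of $\mathcal N(I)$, so that positive definite inputs have positive definite outputs. For $\alpha\in(0,1)\cup(1,\infty)$ and $z>0$, set
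$$
p:=\frac\alpha z,\qquad q:=\frac{|1-\alpha|}{z}.
$$
Constants implicit in $\lesssim$ and $\asymp$ depend only on fixed real parameters such as $\alpha$ and $z$. They never depend on dimensions, states, or channels.

### 2.1 Rényi relative entropies and information matrices

Each divergence considered here has the form $\frac1{\alpha-1}\ln Q$. The $\alpha$-$z$, log-Euclidean, and geometric divergences $D_{\alpha,z}$, $D^\flat_\alpha$, and $\widehat D_\alpha$ correspond to
$$
\begin{aligned}
Q_{\alpha,z}(\rho,\sigma)&:=\operatorname{Tr}\big[(\rho^{p/2}\sigma^{(1-\alpha)/z}\rho^{p/2})^z\big],\\
Q^\flat_\alpha(\rho,\sigma)&:=\operatorname{Tr}\big[\exp(\alpha\ln\rho+(1-\alpha)\ln\sigma)\big],\\
\widehat Q_\alpha(\rho,\sigma)&:=\operatorname{Tr}\big[\sigma(\sigma^{-1/2}\rho\sigma^{-1/2})^\alpha\big].
\end{aligned}
$$
I use these formulas for positive definite matrices of any trace.

**Fact 2** ([Zha20a, Theorem 1.2]). *$D_{\alpha,z}$ obeys data processing for all pairs of states if and only if either $\alpha<1$ and $p,q\le1$, or $\alpha>1$ and $q\le1\le p\le2$.*

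**Fact 3** ([Wil25, Theorem 10], [Pet96]). *The Hessian of $D_{\alpha,z}$ at coinciding states contracts under all channels if and only if the following function is operator monotone on $(0,\infty)$:*
$$
f_{\alpha,z}(x):=\frac{\alpha(1-\alpha)}z\,\frac{(x-1)(x^{1/z}-1)}{(x^{(1-\alpha)/z}-1)(x^{\alpha/z}-1)}.\tag{2.1}
$$

The usual passage from data processing to convexity has a local version.

**Lemma 4.** *Let $\boldsymbol D=\frac1{\alpha-1}\ln Q$ be one of the three divergences, and let $0<r<R(\boldsymbol D)/2$. Then $(\alpha-1)Q$ is jointly convex on the cone $\mathcal C_r$ of positive definite pairs with $d(\rho,\sigma)\le r$, in every dimension.*

*Proof.* Normalizing a pair in $\mathcal C_r$ gives states at distance at most $2r$. Since $Q(a\rho,b\sigma)=a^\alpha b^{1-\alpha}Q(\rho,\sigma)$, channels do not increase $(\alpha-1)Q$ on $\mathcal C_r$. Apply this to the partial trace of a direct sum of two pairs. As $Q$ adds over direct sums, $(\alpha-1)Q$ is subadditive on $\mathcal C_r$. It is also homogeneous of degree one, and hence convex. ∎

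### 2.2 Quadratic forms of divided differences

An *exponential polynomial* is a finite sum $\xi(w)=\sum_{x>0}\xi_x x^w$, where $w\in\mathbb C$ and the coefficients are vectors in a Hilbert space or operators on it. Write $f^{[1]}$ for the first divided difference of $f$. For vector-valued exponential polynomials and $a>0$, define
$$
\mathcal L_f(\gamma):=\sum_{x,y}f^{[1]}(x,y)\langle\gamma_x,\gamma_y\rangle,\qquad
\delta_a\xi(w):=\xi(w)-\xi(w+a),\qquad
g_a(x):=\frac{x-1}{x^a-1},
$$
$$
\gamma^\sharp(s):=\sum_x\frac{s}{s+x}\,\gamma_x,\qquad
\|\xi\|_\theta^2:=\int_{\mathbb R}\|\xi(\theta+it)\|^2e^{-2\pi|t|}\,dt .
$$

For real $a$, let $M_a$ be the linear functional on trigonometric polynomials in $t$ given by
$$
M_a[e^{iut}]:=\frac{\sinh(au/2)}{\sinh(u/2)},\qquad M_a[1]:=a.
$$
For $0<a<1$, a standard Fourier transform gives
$$
M_a[F]=\int_{\mathbb R}F(t)\beta_a(t)\,dt,\qquad
\beta_a(t):=\frac{\sin\pi a}{\cosh2\pi t+\cos\pi a}\asymp e^{-2\pi|t|}.\tag{2.2}
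$$

**Lemma 5.** *For every $a>0$,*
$$
\mathcal L_{g_a}(\delta_a\xi)+\|\xi(0)\|^2
=M_{1-a}\Big[\big\|\xi\big(\tfrac a2+it\big)\big\|^2\Big]+M_a\Big[\big\|\xi\big(\tfrac{a-1}2+it\big)\big\|^2\Big].\tag{2.3}
$$
*For $0<a<2$, one has $\mathcal L_{g_a}(\gamma)=\operatorname{sgn}(1-a)\,N_a(\gamma)^2$, where the seminorm $N_a$ is given by*
$$
N_a(\gamma)^2:=\int_0^\infty|W_a(s)|\,\|\gamma^\sharp(s)\|^2\,\frac{ds}s,\qquad
W_a(s):=\frac{1+s}{\pi s}\,\frac{\sin\pi a}{s^a+s^{-a}-2\cos\pi a}.\tag{2.4}
$$
*If $0<q<1$ and $q<p<2$, then*
$$
N_p(\gamma)^2\le\vartheta\,N_q(\gamma)^2,\qquad \vartheta:=\frac{|\cot(\pi p/2)|}{\cot(\pi q/2)}.\tag{2.5}
$$
*Here $\vartheta<1$ if $p+q<2$, and $\vartheta=1$ if $p+q=2$.*

For $a<1$, the right-hand side of (2.3) is a probability average of $\|\xi\|^2$ over the boundary of the vertical strip with real parts in
$$
\Sigma_a:=\big[\tfrac{a-1}2,\tfrac a2\big].
$$

**Lemma 6.** *Let $0<a<1$.*

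*(a) If $-1\le\theta_1<\theta<\theta_2\le1$, then $\|\xi\|_\theta+\|\xi'\|_\theta\lesssim\|\xi\|_{\theta_1}+\|\xi\|_{\theta_2}$.*

*(b) If $\theta\in\Sigma_a$, then $\|\xi-\xi(0)\|_\theta\lesssim N_a(\delta_a\xi)$.*

*(c) If $\theta_1,\theta_2\in(-1,0)$ satisfy $\theta_1\le\frac{a-1}2$ and $\theta_2\ge-\frac a2$, then $N_a(\gamma)\lesssim\|\gamma\|_{\theta_1}+\|\gamma\|_{\theta_2}$.*

*(d) If an operator-valued exponential polynomial $\mathbf B$ has norm at most $\varepsilon$ on the lines $\operatorname{Re}w=\frac{a-1}2$ and $\operatorname{Re}w=-\frac a2$, then $N_a(\mathbf B\gamma)\lesssim\varepsilon N_a(\gamma)$.*

*(e) If $a<b<2$ and $\delta_b\xi=\delta_a\zeta$, then $\varphi:=\xi-\zeta$ satisfies $\|\varphi-\varphi(0)\|_\theta\lesssim N_a(\delta_a\zeta)$ for $-\frac12\le\theta\le0$.*

## 3 Data-processing loss from divided differences

This section derives an identity that holds for all parameters and all positive definite states. Given $\rho$ and $\sigma$, define
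$$
\tau:=(\rho^{p/2}\sigma^{(1-\alpha)/z}\rho^{p/2})^z,\qquad K:=\tau^{p/2}\rho^{-p/2},\qquad
\widetilde K:=\begin{cases}(K^\dagger)^{-1}&\alpha<1,\\ K&\alpha>1.\end{cases}
$$
Then $Q:=Q_{\alpha,z}(\rho,\sigma)=\operatorname{Tr}\tau$, and
$$
K\rho^pK^\dagger=\tau^p,\qquad \widetilde K\sigma^q\widetilde K^\dagger=\tau^q.\tag{3.1}
$$
Put
$$
c(w):=\tau^{-w}K\rho^w,\qquad \tilde c(w):=\tau^{-w}\widetilde K\sigma^w.
$$

Let $\mathcal N(X)=\operatorname{Tr}_E[VXV^\dagger]$, with $V$ an isometry. A subscript $o$ denotes the same objects built from $\rho_o:=\mathcal N(\rho)$ and $\sigma_o:=\mathcal N(\sigma)$, acting as the identity on $E$ when needed. Define
$$
\xi(w):=c_o(w)Vc(w)^{-1}\tau^{1/2},\qquad
\tilde\xi(w):=\tilde c_o(w)V\tilde c(w)^{-1}\tau^{1/2},\tag{3.2}
$$
and set $\gamma:=\delta_p\xi$ and $\tilde\gamma:=\delta_q\tilde\xi$. These are exponential polynomials with values in the Hilbert space $\mathcal K$ of operators from the input to the joint output and environment, with the Hilbert–Schmidt inner product.

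**Theorem 7.** *The following identities hold:*
$$
\frac{Q_o-Q}z=\mathcal L_{g_p}(\gamma)+\mathcal L_{g_q}(\tilde\gamma)+\|\gamma(0)\|^2\qquad(\alpha<1),\tag{3.3}
$$
$$
\frac{Q-Q_o}z=\mathcal L_{g_q}(\tilde\gamma)-\mathcal L_{g_p}(\gamma)\qquad(\alpha>1).\tag{3.4}
$$

*Proof.* By (3.1), $c(w)$ and $c_o(w)$ are unitary when $\operatorname{Re}w=p/2$. Thus $\|\xi(w)\|^2=Q$ on that line.

Now let $\operatorname{Re}w=(p-1)/2$. The relation $c(w)\rho^{1/2}=\tau^{1/2}c(w+\frac12)$ gives
$$
\xi(w)=c_o(w)V\rho^{1/2}c(w+\tfrac12)^{-1},
$$
and the last factor is unitary. The same relation at the output then yields
$$
\|\xi(w)\|^2=\operatorname{Tr}[c_o(w)\rho_oc_o(w)^\dagger]=Q_o.
$$

The argument applies equally to $\tilde\xi$, with $q$ in place of $p$. Hence (2.3) gives
$$
\begin{aligned}
\mathcal L_{g_p}(\gamma)+\|\xi(0)\|^2&=Q+p(Q_o-Q),\\
\mathcal L_{g_q}(\tilde\gamma)+\|\tilde\xi(0)\|^2&=Q+q(Q_o-Q).
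\end{aligned}
$$

If $\alpha>1$, then $\xi(0)=\tilde\xi(0)$ and $p-q=1/z$, so subtraction proves (3.4).

If $\alpha<1$, then $c(p)=\tilde c(0)$, so $\gamma(0)=\xi(0)-\tilde\xi(0)$. Moreover,
$$
\langle\xi(0),\tilde\xi(0)\rangle=\big\langle K_oVK^{-1}\tau^{1/2},\,(K_o^\dagger)^{-1}VK^\dagger\tau^{1/2}\big\rangle=Q.
$$
Adding the two equations and using $p+q=1/z$ proves (3.3). ∎

**Remark 8.** In the region of Fact 2, each term contributes nonnegatively to (3.3) or (3.4), by Lemma 5 and continuity at $p=2$. This recovers the sufficiency part of Zhang's theorem.

The link with the information matrix is the identity
$$
\frac{z}{\alpha|1-\alpha|}f_{\alpha,z}(x)=\begin{cases}g_p(x)+g_q(x)+x-1&\alpha<1,\\ g_q(x)-g_p(x)&\alpha>1.\end{cases}\tag{3.5}
$$
If $\gamma$ and $\tilde\gamma$ agreed up to sign, the loss would be a positive multiple of $\mathcal L_{f_{\alpha,z}}(\gamma)$. Section 4 bounds their discrepancy relative to the positive terms in the loss.

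Several ingredients have precedents. The matrix $K^\dagger K$ is the optimizer in Zhang's variational method [Zha20a, Zha20b]. Analytic families built around a Stinespring isometry are familiar from interpolation proofs of recoverability [JRSWW18]. Yang [Yan26] has obtained exact formulas for data-processing losses as boundary and area integrals on a strip.

## 4 Data processing beyond the global region

This section establishes the middle column of Theorem 1. Finiteness of these radii follows from Fact 2, so only positivity needs proof.

**Theorem 9.** *The radius $R(D_{\alpha,z})$ is positive if $0<\alpha<1$ and $z>\frac12$, and also if $1<\alpha\le2$ and $z>\alpha$.*

Assume throughout the section that $d(\rho,\sigma)\le r\le1$. Then also $d(\rho_o,\sigma_o)\le r$.

Let $G(w):=\tau^{-w}KK^\dagger\tau^w$, and define operators on $\mathcal K$ by
$$
\mathbf G(w)X:=G_o(w)\,X\,G(w+\tfrac12)^{-1},\qquad
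\mathbf C(w)X:=c_o(w)\,X\,c(w+\tfrac12)^{-1}.
$$
Equation (3.1) implies $c(w)=G(w)c(w+p)$. It also implies $\tilde c(w+q)=G(w)\tilde c(w)$ for $\alpha<1$, and $\tilde c(w)=G(w)\tilde c(w+q)$ for $\alpha>1$. Consequently,
$$
\mathbf C(w)=\mathbf G(w)\mathbf C(w+p),\qquad \xi(w)=\mathbf G(w)\xi(w+p),\tag{4.1}
$$
$$
\tilde\xi(w+q)=\mathbf G(w)\tilde\xi(w)\quad(\alpha<1),\qquad
\tilde\xi(w)=\mathbf G(w)\tilde\xi(w+q)\quad(\alpha>1).\tag{4.2}
$$

### 4.1 A dimension-independent bound

Closeness of the states enters only through the next lemma. Its iteration is in the spirit of Furuta's inequality [Fur87].

**Lemma 10.** *Suppose that $q<1$, and set $b:=\frac12(1-q+\frac1z)$. There is a constant $C=C(\alpha,z)$ such that $\|c(w)^{\pm1}\|\le e^{Cr}$ whenever $|\operatorname{Re}w-\frac p2|\le b$. The same holds for $c_o$.*

*Proof.* The Löwner–Heinz inequality gives
$$
d(A,B)\le r\quad\Longrightarrow\quad\|A^wB^{-w}\|\le e^{r/2}\quad\text{for }|\operatorname{Re}w|\le\tfrac12.\tag{4.3}
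$$
Put $\kappa:=1/z$, $h:=(1-\alpha)/(2z)$, and $u(w):=\rho^{-w}\tau^w$. Then
$$
u(w+\tfrac\kappa2)=H(w)\,u(w-\tfrac\kappa2),
$$
where
$$
H(w):=\rho^{-w-\kappa/2}\tau^\kappa\rho^{w-\kappa/2}=(\rho^{-w-h}\sigma^{w+h})(\sigma^{h-w}\rho^{w-h}).
$$
Since $|h|=q/2$, (4.3) shows that $\|H(w)^{\pm1}\|\le e^r$ for $|\operatorname{Re}w|\le(1-q)/2$.

Taking $w=0$ gives $d(\tau^\kappa,\rho^\kappa)\le r$. Another use of (4.3) yields $\|u(w)^{\pm1}\|\le e^{r/2}$ for $|\operatorname{Re}w|\le\kappa/2$.

At most $\lceil b/\kappa\rceil$ applications of the recursion in either direction extend this bound to $|\operatorname{Re}w|\le(1-q)/2+\kappa/2=b$. Each application costs a factor $e^r$. Finally, $c(w)=u(w-\frac p2)^{-1}$. ∎

### 4.2 Proof of Theorem 9 for $\alpha<1$

By Fact 2 and the symmetry $Q_{\alpha,z}(\rho,\sigma)=Q_{1-\alpha,z}(\sigma,\rho)$, it suffices to consider $q<1<p<2-q$. In this range $\vartheta<1$, and Theorem 7 and Lemma 5 give
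$$
\frac{Q_o-Q}z\ge N_q(\tilde\gamma)^2+\|\gamma(0)\|^2-\vartheta N_q(\gamma)^2.\tag{4.4}
$$

Here $b=(1+p)/2$. Applying Lemma 10 to $G(w)=c(w)c(w+p)^{-1}$ gives $\|G(w)^{\pm1}\|\le e^{2Cr}$ for $|\operatorname{Re}w|\le\frac12$. Since $G(it)$ is positive definite, it follows that $\|G(it)^{\pm1}-I\|\lesssim r$. The three-lines theorem now gives
$$
\|G(w)^{\pm1}-I\|\lesssim r^{1-2|\operatorname{Re}w|}\qquad(|\operatorname{Re}w|\le\tfrac12),
$$
and likewise for $G_o$. Therefore
$$
\|\mathbf G(w)-\mathbf 1\|\lesssim r^{\min\{q,1-q\}}\qquad\text{for }\operatorname{Re}w\in\big\{\tfrac{q-1}2,-\tfrac q2\big\}.\tag{4.5}
$$

By (4.1) and (4.2),
$$
\gamma+\tilde\gamma=(\mathbf G-\mathbf 1)\eta,\qquad \eta(w):=\xi(w+p)-\tilde\xi(w).\tag{4.6}
$$
Since $\gamma(0)=\xi(0)-\tilde\xi(0)$, we can write
$$
\eta=(\xi-\xi(0))-(\tilde\xi-\tilde\xi(0))-\gamma+\gamma(0).
$$

To estimate these terms, apply Lemma 6(c) with $\theta_1=\frac{q-1}2$ and $\theta_2=\max\{\frac{q-1}2,-\frac q2\}$. Both numbers lie in $\Sigma_q\cap(-\frac12,0)$. Together with Lemma 6(b), this gives
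$$
N_q(\tilde\xi-\tilde\xi(0))\lesssim N_q(\tilde\gamma),\qquad N_q(\gamma(0))\lesssim\|\gamma(0)\|.
$$

The coefficient of $1^w$ in $\gamma$ vanishes, so there is an exponential polynomial $\chi$ with $\delta_q\chi=\gamma$. Applying Lemma 6(b) to $\chi$ and Lemma 6(e) to $\xi-\chi$, on the same two lines, gives $N_q(\xi-\xi(0))\lesssim N_q(\gamma)$.

Combining these estimates with (4.5), (4.6), and Lemma 6(d), we obtain
$$
N_q(\gamma+\tilde\gamma)\le\varepsilon\big(N_q(\gamma)+N_q(\tilde\gamma)+\|\gamma(0)\|\big),\qquad \varepsilon\lesssim r^{\min\{q,1-q\}}.
$$
For $\varepsilon<1$, the triangle and Cauchy–Schwarz inequalities imply
$$
N_q(\gamma)^2\le\frac{(1+\varepsilon)^2+\varepsilon^2}{(1-\varepsilon)^2}\big(N_q(\tilde\gamma)^2+\|\gamma(0)\|^2\big).
$$
Since $\vartheta<1$, the right-hand side of (4.4) is nonnegative once $r$ is below a constant depending only on $\alpha$ and $z$. Thus $Q_o\ge Q$, which is data processing for $\alpha<1$. ∎

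### 4.3 Proof of Theorem 9 for $1<\alpha\le2$

Now $q<p<1$, so again $\vartheta<1$. Write $n:=N_q(\tilde\gamma)$. By (3.4), it suffices to prove that $N_p(\gamma)\le n$ for small $r$.

The hypothesis $\alpha\le2$ is equivalent to $b=\frac12(1+p-2q)\ge\frac12$. Lemma 10 therefore shows that $\mathbf A(w):=\mathbf C(w)^{-1}$, which is an exponential polynomial, satisfies
$$
\|\mathbf A(w)^{\pm1}\|\le e^{2Cr}\qquad(\operatorname{Re}w\in\Sigma_p).\tag{4.7}
$$

*Step 1: reduction to a multiplier estimate.* Choose an exponential polynomial $\chi$ with $\delta_p\chi=\tilde\gamma$ and $\chi(0)=\xi(0)=\tilde\xi(0)$. Set
$$
\varphi:=\chi-\tilde\xi,\qquad \eta:=\xi-\chi,\qquad \psi:=\mathbf A\eta.
$$
All three vanish at $0$. The equality $\delta_p\chi=\delta_q\tilde\xi$ says that $\varphi(w)=\chi(w+p)-\tilde\xi(w+q)$. Subtracting (4.2) from the second equation in (4.1) thus gives
$$
\eta(w)+\varphi(w)=\mathbf G(w)\big(\eta(w+p)+\varphi(w)\big).
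$$
Multiply by $\mathbf A(w)$ and use $\mathbf A(w)\mathbf G(w)=\mathbf A(w+p)$ to obtain
$$
\delta_p\psi(w)=\big(\mathbf A(w+p)-\mathbf A(w)\big)\varphi(w).\tag{4.8}
$$

By (2.3), $N_p(\delta_p\eta)^2$ and $N_p(\delta_p\psi)^2$ are the boundary averages of $\|\eta\|^2$ and $\|\psi\|^2$. Hence (4.7) implies
$$
N_p(\gamma-\tilde\gamma)=N_p(\delta_p\eta)\lesssim N_p(\delta_p\psi).\tag{4.9}
$$
Also, parts (e) and (a) of Lemma 6 give
$$
\|\varphi\|_\theta+\|\varphi'\|_\theta\lesssim n\qquad\text{for }\theta\in\big\{\tfrac{p-1}2,-\tfrac p2\big\}\subset\big(-\tfrac12,0\big).\tag{4.10}
$$

*Step 2: $\mathbf A$ varies slowly.* Fix $s\in\mathbb R$ and $v\in\mathcal K$, and let $\zeta(w):=\mathbf A(w+is)v$. By (2.3) and (4.7),
$$
N_p(\delta_p\zeta)^2\le(e^{4Cr}-e^{-4Cr})\|v\|^2.
$$
Lemma 6(b) then gives, for $\theta\in\Sigma_p$,
$$
\int_{\mathbb R}\big\|\big(\mathbf A(\theta+it)-\mathbf A(is)\big)v\big\|^2e^{-2\pi|t-s|}\,dt\lesssim r\|v\|^2.\tag{4.11}
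$$

Introduce the smoothed exponential polynomial
$$
\mathbf A_0(w):=\frac1{\sqrt\pi}\int_{\mathbb R}\mathbf A(it)\,e^{(w-it)^2}\,dt .
$$
The kernel integrates to one for every $w$. The Cauchy–Schwarz inequality and (4.11) with $\theta=0$ show that
$$
\|\mathbf A_0(w)-\mathbf A(is)\|\lesssim\sqrt r\qquad\text{if }|\operatorname{Re}w|\le1\text{ and }|\operatorname{Im}w-s|\le1.
$$

Define $\mathbf B_1(w):=\mathbf A(w)-\mathbf A_0(w)$ and $\mathbf B_2(w):=\mathbf A(w+p)-\mathbf A_0(w)$. The last two estimates imply, uniformly in $s$,
$$
\int_s^{s+1}\|\mathbf B_j(\theta+it)v\|^2\,dt\lesssim r\|v\|^2,\tag{4.12}
$$
where $\theta\in\Sigma_p$ for $j=1$ and $\theta\in\Sigma_p-p$ for $j=2$.

*Step 3: the multiplier estimate.* For $s\le t\le s+1$, write
$$
\varphi(\theta+it)=\varphi(\theta+is)+i\int_s^t\varphi'(\theta+it')\,dt'.
$$
Minkowski's inequality and (4.12) give
$$
\begin{aligned}
\int_s^{s+1}\|(\mathbf B_j\varphi)(\theta+it)\|^2dt
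&\lesssim r\Big(\|\varphi(\theta+is)\|+\int_s^{s+1}\|\varphi'(\theta+it)\|\,dt\Big)^2\\
&\lesssim r\int_s^{s+1}\big(\|\varphi(\theta+it)\|^2+\|\varphi'(\theta+it)\|^2\big)\,dt .
\end{aligned}
$$
Summing over integers $s$ with weights $e^{-2\pi|s|}$ yields
$$
\|\mathbf B_j\varphi\|_\theta\lesssim\sqrt r\,\big(\|\varphi\|_\theta+\|\varphi'\|_\theta\big)
$$
on the lines allowed in (4.12).

Now apply Lemma 6(c) twice:

- For $\mathbf B_1\varphi$, take $\theta_1=\frac{p-1}2$ and $\theta_2=\max\{\frac{p-1}2,-\frac p2\}$. Both lie in $\Sigma_p$.
- For $\mathbf B_2\varphi$, take $\theta_1=\min\{\frac{p-1}2,-\frac p2\}$ and $\theta_2=-\frac p2$. Both lie in $\Sigma_p-p$.

With (4.10), this gives $N_p(\mathbf B_j\varphi)\lesssim\sqrt r\,n$ for $j=1,2$. By (4.8), $\delta_p\psi=\mathbf B_2\varphi-\mathbf B_1\varphi$. Equations (4.9) and (2.5) therefore yield
$$
N_p(\gamma)\le N_p(\tilde\gamma)+N_p(\gamma-\tilde\gamma)\le\big(\sqrt\vartheta+C'\sqrt r\big)\,n
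$$
for some $C'=C'(\alpha,z)$. The factor in parentheses is less than one for small $r$, which completes the proof. ∎

## 5 $\alpha$-$z$ Rényi relative entropies of radius zero

The following theorem covers the remaining entries of the table in Theorem 1.

**Theorem 11.** *The radius $R(D_{\alpha,z})$ vanishes in each of these cases:*

1. *$\alpha<1$ and $z<\frac12$, or $\alpha>1$ and $z<\max\{\frac\alpha2,\alpha-1\}$;*
2. *$\alpha<1$, $\alpha\ne\frac12$, and $z=\frac12$;*
3. *$\alpha>2$ and $z>\alpha$.*

I use two classical facts [Bha97, Chapter V]. First, a nonconstant operator monotone function extends analytically to a map of the open upper half-plane into itself. Second, if $f$ is operator convex on an open interval containing $1$, then $f^{[1]}(\cdot,1)$ is operator monotone there.

### 5.1 Obstruction from the information matrix

A positive radius implies contraction of the Hessian. By Fact 3, case 1 follows if $f_{\alpha,z}$ is not operator monotone.

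If $\alpha<1$ and $z<\frac12$, the continuation of (2.1) vanishes at the point $e^{2\pi iz}$ of the upper half-plane. If $\alpha>1$ and $p>2$, it has a pole at $e^{2\pi i/p}$, by (3.5) and $0<q<p$. If $\alpha>1$ and $q>1$, then $f_{\alpha,z}(x)\to0$ as $x\to\infty$, while $f_{\alpha,z}(1)=1$. Each possibility excludes operator monotonicity. ∎

### 5.2 The line $z=1/2$

In case 2, $p+q=2$ and $\sin\pi p=-\sin\pi q\ne0$. Suppose that the radius is positive. By Lemma 4, $Q_{\alpha,z}$ is concave on some $\mathcal C_r$. Choose noncommuting $\rho,\sigma$ with $d(\rho,\sigma)<r$, and a vector $v$.

For a positive definite matrix $\Lambda$ of any size and a vector $e$,
$$
Q_{\alpha,z}\left(\begin{pmatrix}\rho&0\\0&\Lambda\end{pmatrix},\begin{pmatrix}\sigma&\varepsilon ve^\dagger\\ \varepsilon ev^\dagger&\Lambda\end{pmatrix}\right)
=Q_{\alpha,z}(\rho,\sigma)+\operatorname{Tr}\Lambda+\varepsilon^2\langle e,\Phi(\Lambda)e\rangle+O(\varepsilon^3),
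$$
where the scalar function $\Phi$ is defined by the case $\Lambda=\lambda$, $e=1$. Indeed, the left-hand side is unchanged by the phase of each coordinate of $e$ in an eigenbasis of $\Lambda$. This eliminates the linear and mixed quadratic terms, and additivity over direct sums identifies the others.

The pair is affine in $\Lambda$. Along any compact segment of matrices $\Lambda$, it belongs to $\mathcal C_r$ for small $\varepsilon$. Thus $\Phi$ is operator concave on $(0,\infty)$. Applying the two classical facts to $-\Phi$ gives
$$
\operatorname{Im}\Phi(-\mu+i0)\ge0\tag{5.1}
$$
at every $\mu>0$ where the boundary value exists.

To compute $\Phi$, put $n:=(\sigma-\lambda)^{-1}v$, and write $\equiv$ for equality modulo rational functions of $\lambda$. Expand the $q$th power of the second matrix by divided differences.

- Its first-order off-diagonal entry is $y:=(\sigma^q-\lambda^q)n$.
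- Its second-order upper block is $\equiv\lambda^qnn^\dagger$.
- Its second-order lower entry is $\langle n,(\sigma^q-\lambda^q-q\lambda^{q-1}(\sigma-\lambda))n\rangle$.

Multiply on both sides by $\rho^\alpha\oplus\lambda^\alpha$, and expand the trace of the square root around $\tau^2\oplus\lambda^2$. Since $\lambda^{p+q}=\lambda^2$, the result is
$$
2\Phi(\lambda)\equiv\lambda^q\langle n,\rho^\alpha\tau^{-1}\rho^\alpha n\rangle+\lambda^{p-1}\langle n,\sigma^qn\rangle-\lambda^{p-1}\langle y,\rho^\alpha\tau^{-1}(\tau+\lambda)^{-1}\rho^\alpha y\rangle .
$$
The cross terms arising from $y=\sigma^qn-\lambda^qn$ are rational. Substituting $\sigma^q=\rho^{-\alpha}\tau^2\rho^{-\alpha}$ in the remaining terms gives
$$
2\Phi(\lambda)\equiv\lambda^q\langle n,\rho^\alpha(\tau+\lambda)^{-1}\rho^\alpha n\rangle+\lambda^p\langle n,\rho^{-\alpha}\tau^2(\tau+\lambda)^{-1}\rho^{-\alpha}n\rangle .
$$

The omitted rational function is real on the real axis. So for all but finitely many $\mu>0$, with $n=(\sigma+\mu)^{-1}v$,
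$$
2\operatorname{Im}\Phi(-\mu+i0)=\sin(\pi q)\,\Big\langle n,\big[\mu^q\rho^\alpha(\tau-\mu)^{-1}\rho^\alpha-\mu^p\rho^{-\alpha}\tau^2(\tau-\mu)^{-1}\rho^{-\alpha}\big]n\Big\rangle .
$$

Let $t$ be an eigenvalue of $\tau$, with eigenprojection $P$. By (5.1), this expression cannot change sign at $\mu=t$, so its residue there vanishes. Since $v$ was arbitrary,
$$
t^q\rho^\alpha P\rho^\alpha=t^{p+2}\rho^{-\alpha}P\rho^{-\alpha},
\qquad\text{that is,}\qquad \rho^pP\rho^p=t^{2p}P.
$$
Hence $\rho^p$ preserves every eigenspace of $\tau$. It follows that $\rho$ commutes with $\tau$, and therefore with $\sigma$, a contradiction. ∎

### 5.3 Orders greater than two

In case 3, $q<p<1$ and $p<2q$. Fix a small $\delta>0$, and let $U$ be the real rotation of $\mathbb C^2$ through an angle with sine $\delta\sqrt\lambda$. Consider
$$
\rho_x:=U\operatorname{diag}(1,x\lambda)U^\dagger,\qquad \sigma:=\operatorname{diag}(1,\lambda),\qquad x\in\{1-\delta,1,1+\delta\}.
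$$
As $\lambda\downarrow0$,
$$
\sigma^{-1/2}\rho_x\sigma^{-1/2}\to\begin{pmatrix}1&\delta\\ \delta&x+\delta^2\end{pmatrix}.
$$
These three pairs therefore belong to any prescribed $\mathcal C_r$ when $\delta$ and $\lambda$ are small.

The matrix $\rho_x^p\sigma^{-q}$ has determinant $m:=x^p\lambda^{p-q}$ and trace $1+m+e$, where
$$
e:=e_0(1-x^p\lambda^p),\qquad e_0:=\delta^2\lambda(\lambda^{-q}-1).
$$
Let $F(e,m)$ be the $z$th power of its larger eigenvalue. This function is analytic near $(0,0)$, and
$$
F(e,0)=(1+e)^z,\qquad F(0,m)=1,\qquad \partial_eF(0,m)=\frac z{1-m}.
$$
Hence $F(e,m)=(1+e)^z+em(z+o(1))$.

The smaller eigenvalue contributes $O(m^z)=O(\lambda)$ to $Q_{\alpha,z}$. Also, $e-e_0=O(\lambda^{1+p-q})$. Altogether,
$$
Q_{\alpha,z}(\rho_x,\sigma)=(1+e_0)^z+z\delta^2x^p\lambda^{1+p-2q}(1+o(1))+O(\lambda).
$$
The first term does not depend on $x$. The second dominates the third because $p<2q$, and $x^p$ is strictly concave. Since $\rho_x$ is affine in $x$, midpoint convexity fails for small $\lambda$. Lemma 4 completes the proof of Theorem 11. ∎

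**Remark 12.** In cases 2 and 3, Lemma 5 and (3.5) show that all matrices of divided differences of $f_{\alpha,z}$ are positive semidefinite. By Löwner's theorem, the information matrix then obeys data processing. These two obstructions are therefore invisible at the level of the Hessian.

## 6 Log-Euclidean and geometric Rényi relative entropies

This section returns to the two examples from [Wil25] that motivated the question.

**Theorem 13.** *One has $R(D^\flat_\alpha)=0$ for all $\alpha>1$, and $R(\widehat D_\alpha)=0$ for all $\alpha>2$.*

### 6.1 Log-Euclidean Rényi relative entropies

In this subsection, $\alpha>1$ and
$$
\tau(\rho,\sigma):=\exp(\alpha\ln\rho-(\alpha-1)\ln\sigma).
$$

Take positive definite pairs $(\rho_j,\sigma_j)$ on spaces $\mathcal H_j$ for $j=0,1$, and an operator $Y:\mathcal H_0\to\mathcal H_1$. Put $\tau_j:=\tau(\rho_j,\sigma_j)$ and
$$
J:=\begin{pmatrix}0&-Y^\dagger\\Y&0\end{pmatrix},\qquad U_t:=e^{t\sqrt\lambda J},\qquad L_t:=\begin{pmatrix}I&0\\tY&I\end{pmatrix},\qquad Z:=I\oplus\lambda^{-1/2}I,
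$$
$$
\rho_\lambda:=U_1(\rho_0\oplus\lambda\rho_1)U_1^\dagger,\qquad\sigma_\lambda:=\sigma_0\oplus\lambda\sigma_1,\qquad\tau_\lambda:=\tau(\rho_\lambda,\sigma_\lambda).
$$

**Lemma 14.** *As $\lambda\downarrow0$,*
$$
(Z\rho_\lambda Z,\ Z\sigma_\lambda Z,\ Z\tau_\lambda Z)\to\big(L_1(\rho_0\oplus\rho_1)L_1^\dagger,\ \sigma_0\oplus\sigma_1,\ L_\alpha(\tau_0\oplus\tau_1)L_\alpha^\dagger\big).\tag{6.1}
$$
*If $\mathcal H_1=\mathbb C$, $\rho_1=x$, and $\sigma_1=1$, then there is a function $h$ independent of $x$ such that*
$$
\operatorname{Tr}\tau_\lambda=h(\lambda)+\lambda\big[x^\alpha+\alpha(\alpha-1)^2(Y\tau_0Y^\dagger)\ln x\big]+o(\lambda).\tag{6.2}
$$

*Proof.* Let $A:=\ln\rho_0\oplus\ln\rho_1$ and $B:=\ln\sigma_0\oplus\ln\sigma_1$, and let $P$ project onto $\mathcal H_1$. Expanding the unitary conjugations gives
$$
U_\alpha^\dagger(\ln\tau_\lambda)U_\alpha=H_0+\sqrt\lambda H_1+\lambda H_2+O(\lambda^{3/2}|\ln\lambda|),
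$$
where
$$
\begin{aligned}
H_0&=\ln(\tau_0\oplus\lambda\tau_1),\\
H_1&=-\alpha(\alpha-1)[J,A-B],\\
H_2&=\tfrac12\alpha(\alpha-1)\big[J,[J,(\alpha-1)A-\alpha B-(\ln\lambda)P]\big].
\end{aligned}
$$
The terms containing $\ln\lambda$ cancel in $H_1$, which is block off-diagonal and independent of $\lambda$. The matrix $H_2$ is block diagonal.

For $0\le s\le1$, one has $\|e^{sH_0}\|=O(1)$ and $\|e^{sH_0}P\|=O(\lambda^s)$. Thus the Duhamel integrals containing one or two factors $H_1$ tend to zero, and
$$
U_\alpha^\dagger\tau_\lambda U_\alpha=(\tau_0\oplus\lambda\tau_1)+E_\lambda+\lambda\int_0^1e^{sH_0}H_2e^{(1-s)H_0}ds+o(\lambda),\tag{6.3}
$$
where $E_\lambda=o(\sqrt\lambda)$ is block off-diagonal.

The third term of (6.3) has upper block $O(\lambda|\ln\lambda|)$ and lower block $O(\lambda^2|\ln\lambda|)$. Hence $ZU_\alpha^\dagger\tau_\lambda U_\alpha Z\to\tau_0\oplus\tau_1$. Since $ZU_tZ^{-1}\to L_t$, this proves (6.1).

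For (6.2), take the trace of (6.3). The upper block of $[J,[J,X_0\oplus X_1]]$ is $2Y^\dagger X_1Y-\{Y^\dagger Y,X_0\}$. The $x$-dependent part of the upper block of $H_2$ is therefore $\alpha(\alpha-1)^2(\ln x)Y^\dagger Y$, as required. ∎

**Lemma 15.** *For every $\delta>0$, the norm $\|\sigma^{-1/2}\tau(\rho,\sigma)\sigma^{-1/2}\|$ is unbounded over pairs of all dimensions with $d(\rho,\sigma)\le\delta$.*

*Proof.* In each dimension, let $\mathcal T$ be the closure, among positive definite triples, of the triples
$$
(X\rho X^\dagger,\ X\sigma X^\dagger,\ X\tau(\rho,\sigma)X^\dagger),\qquad X\text{ invertible}.
$$
Apply (6.1) with $\rho_0=\sigma_0=1$ and with $X^{-1}Y$ in place of $Y$. Conjugating by $1\oplus X$ and taking limits shows that, for every column $Y$,
$$
(A,B,C)\in\mathcal T\quad\Longrightarrow\quad\big(L_1(1\oplus A)L_1^\dagger,\ 1\oplus B,\ L_\alpha(1\oplus C)L_\alpha^\dagger\big)\in\mathcal T.
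$$
By induction on the dimension, every lower triangular matrix $T$ with unit diagonal satisfies
$$
(TT^\dagger,\ I,\ T_\alpha T_\alpha^\dagger)\in\mathcal T,\qquad T_\alpha:=I+\alpha(T-I).\tag{6.4}
$$

For $\varepsilon>0$, consider the following analytic function on the unit disk:
$$
\phi(\zeta):=\Big(\frac{1+\zeta}{1-\zeta}\Big)^{i\varepsilon/\pi}.
$$
It satisfies $\phi(0)=1$ and $e^{-\varepsilon/2}\le|\phi|\le e^{\varepsilon/2}$, and it takes the value $-1$ at a point of $(0,1)$.

Let $S_k$ be the $k\times k$ lower shift. For a bounded analytic function $F$, the matrices $F(S_k)$ are the finite sections of multiplication by $F$ on the Hardy space, so their norms increase to $\sup|F|$. With $T:=\phi(S_k)$, it follows that
$$
d(TT^\dagger,I)\le\varepsilon,\qquad \lim_{k\to\infty}\|T_\alpha\|\ge2\alpha-1>\alpha.
$$

Both $d(A,B)$ and $\|B^{-1/2}CB^{-1/2}\|$ are continuous and invariant under simultaneous congruence. So (6.4) provides a pair with $d(\rho,\sigma)\le2\varepsilon$ and $\|\sigma^{-1/2}\tau(\rho,\sigma)\sigma^{-1/2}\|\ge\alpha$.

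The $m$th tensor power of this pair has distance at most $2m\varepsilon$ and norm at least $\alpha^m$. Taking $\varepsilon=\delta/(2m)$ and letting $m$ grow proves the lemma. ∎

*Proof of Theorem 13 for $D^\flat_\alpha$.* Fix $\delta>0$. By Lemma 15, there are a pair $(\rho_0,\sigma_0)$ and a row vector $Y$ with
$$
d(\rho_0,\sigma_0)\le\delta,\qquad Y\sigma_0Y^\dagger=\delta^2,\qquad Y\tau_0Y^\dagger>\frac1{\alpha-1}.
$$
At $x=1$, the bracket in (6.2) has second derivative
$$
\alpha(\alpha-1)\big(1-(\alpha-1)Y\tau_0Y^\dagger\big)<0.
$$
It therefore violates midpoint convexity at three points with $|\ln x|\le\delta$. Since $\rho_\lambda$ is affine in $x$, so does $Q^\flat_\alpha$ for small $\lambda$.

By (6.1), the limiting distances of these three pairs are at most $\delta+2\ln(1+\delta)<3\delta$. Thus $Q^\flat_\alpha$ is not convex on $\mathcal C_{3\delta}$ for any $\delta>0$, and Lemma 4 applies. ∎

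**Remark 16.** The Lie–Trotter formula gives $D_{\alpha,z}\to D^\flat_\alpha$ as $z\to\infty$. For $1<\alpha\le2$, the radius $R(D_{\alpha,z})$ is consequently positive for every $z>\alpha$ but tends to zero as $z\to\infty$.

### 6.2 Geometric Rényi relative entropies

Suppose that $\alpha>2$ and $R(\widehat D_\alpha)>0$. Substitute $\rho=\sigma^{1/2}X\sigma^{1/2}$ in Lemma 4. Then $X\mapsto\operatorname{Tr}[\sigma X^\alpha]$ is convex on $e^{-r}I\le X\le e^rI$ for every positive definite $\sigma$. Hence $x^\alpha$ is operator convex on $(e^{-r},e^r)$.

It follows that $g(x):=(x^\alpha-1)/(x-1)$ is operator monotone on that interval. Positivity of its $2\times2$ matrices of divided differences, as both points approach $1$, requires $g'(1)g'''(1)/6\ge g''(1)^2/4$. This reads
$$
\binom\alpha2\binom\alpha4\ge\binom\alpha3^2 .
$$
For $\alpha>2$ it reduces to $3(\alpha-3)\ge4(\alpha-2)$, which is false. This completes the proofs of Theorems 13 and 1. ∎

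## 7 Conclusion

Data processing for information matrices, for uniformly close states, and for arbitrary states are three different properties, even within the $\alpha$-$z$ family. Theorem 1 determines exactly when the intermediate property holds. For $\alpha\le2$ it agrees with the infinitesimal property, apart from the line $z=\frac12$. For $\alpha>2$ it agrees with the global one.

The proofs do not determine the values of the finite positive radii, and it would be interesting to find their behavior near the boundaries of the two new regions. Another question concerns radii that are allowed to depend on the dimension. The counterexample in Section 5.3 uses qubit pairs, whereas the log-Euclidean construction uses dimensions that grow as the distance shrinks. Finally, the estimates in Section 4 do not involve the dimension, which suggests seeking an extension of Theorem 9 to von Neumann algebras.

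## Appendix A: Proof of Lemma 5

Let $x\ne y$ and $u:=\ln(y/x)$. The coefficient of $\langle\xi_x,\xi_y\rangle$ on the right-hand side of (2.3) is
$$
\frac{(xy)^{a/2}\sinh\frac{(1-a)u}2+(xy)^{(a-1)/2}\sinh\frac{au}2}{\sinh\frac u2}
=\frac{x^a(y-1)-y^a(x-1)}{y-x}.
$$
This equals $1+(1-x^a)(1-y^a)g_a^{[1]}(x,y)$, the coefficient on the left-hand side. The case $x=y$ follows by continuity.

For $0<a<2$, the function $g_a$ is analytic on $\mathbb C\setminus(-\infty,0]$ and continuous up to each side of the cut. It is $O(|x|^{1-a})$ at infinity. Cauchy's formula on a keyhole contour gives
$$
g_a^{[1]}(x,y)=\frac1\pi\int_0^\infty\frac{\operatorname{Im}g_a(-s+i0)}{(s+x)(s+y)}\,ds .
$$
Direct calculation gives $\operatorname{Im}g_a(-s+i0)=\pi sW_a(s)$, which has the sign of $1-a$. This proves the representation by (2.4).

Finally,
$$
W_a(s)=\frac{1+s}{2\pi s}\,\cot\frac{\pi a}2\,\left(1+\frac{\sinh^2(\frac a2\ln s)}{\sin^2(\frac{\pi a}2)}\right)^{-1}.
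$$
On $0<a<2$, the function $|\sinh(\frac a2\ln s)|/a$ is nondecreasing and $\sin(\frac{\pi a}2)/a$ is decreasing. The last factor is therefore nonincreasing in $a$, which gives $|W_p|\le\vartheta W_q$.

The claims about $\vartheta$ hold because $|\cot(\pi a/2)|$ decreases on $(0,1]$ and is symmetric about $a=1$. ∎

## Appendix B: Proof of Lemma 6

**(a)** Put $F(w):=\xi(w)/\cos^4(\pi w/4)$. On $|\operatorname{Re}w|\le1$, the denominator has modulus $\asymp e^{\pi|\operatorname{Im}w|}$ and bounded logarithmic derivative. Shifting contours and applying Plancherel's theorem gives a function $\widehat F$ such that
$$
\|\xi\|_\theta^2\asymp\int e^{2\theta u}\|\widehat F(u)\|^2du,\qquad
\|\xi'\|_\theta^2\lesssim\int(1+u^2)e^{2\theta u}\|\widehat F(u)\|^2du .
$$
The claim follows from $(1+u^2)e^{2\theta u}\lesssim e^{2\theta_1u}+e^{2\theta_2u}$.

**(b)** For the endpoints of $\Sigma_a$, apply (2.2) and (2.3) to $\xi-\xi(0)$. Part (a) covers the interior.

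**(c)** For $-1<\operatorname{Re}w<0$, the beta integral gives
$$
\int_0^\infty s^w\gamma^\sharp(s)\,\frac{ds}s=-\frac{\pi\gamma(w)}{\sin\pi w}.
$$
Plancherel's theorem for the Mellin transform therefore yields
$$
\int_0^\infty s^{2\theta}\|\gamma^\sharp(s)\|^2\,\frac{ds}s\asymp\|\gamma\|_\theta^2\qquad(-1<\theta<0).
$$
By (2.4),
$$
W_a(s)\asymp s^{a-1}\quad(s\le1),\qquad W_a(s)\asymp s^{-a}\quad(s\ge1).\tag{B.1}
$$
Hence $W_a(s)\lesssim s^{2\theta_1}+s^{2\theta_2}$, which proves the claim.

**(d)** Write $\mathbf B(w)=\sum_y\mathbf B_yy^w$, and define $(Tf)(s):=\sum_y\mathbf B_yf(s/y)$ on measurable vector-valued functions. Then $(\mathbf B\gamma)^\sharp=T\gamma^\sharp$.

The Mellin transform turns $T$ into multiplication by $\mathbf B$. Thus $T$ has norm at most $\varepsilon$ on both $L^2(s^{a-1}\,ds/s)$ and $L^2(s^{-a}\,ds/s)$.

If $a\le\frac12$, then $W_a\asymp s^{a-1}+s^{-a}$, and it suffices to add the two bounds. If $a>\frac12$, then $W_a\asymp\min\{s^{a-1},s^{-a}\}$. In that case, apply the first bound to $\gamma^\sharp1_{s\le1}$ and the second to $\gamma^\sharp1_{s>1}$, and use the triangle inequality and (B.1).

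**(e)** Adding a constant to $\zeta$ changes neither the hypothesis nor the conclusion, so assume that $\zeta(0)=0$. For $x=e^u\ne1$,
$$
\varphi_x=\Big(\frac{1-x^a}{1-x^b}-1\Big)\zeta_x=-x^{a/2}\,\frac{\sinh((b-a)u/2)}{\sinh(bu/2)}\,\zeta_x .
$$
By (2.2), $\varphi$ therefore differs by a constant from
$$
\varphi_*(w):=-\int_{\mathbb R}\beta_{1-a/b}(t)\,\zeta\big(w+\tfrac a2+ibt\big)\,dt .
$$

Translation by $ibt$ increases $\|\cdot\|_\theta$ by a factor of at most $e^{\pi b|t|}$. This factor is integrable against $\beta_{1-a/b}$ because $b<2$. Minkowski's inequality thus gives $\|\varphi_*\|_\theta\lesssim\|\zeta\|_{\theta+a/2}$. The Cauchy–Schwarz inequality, again using $b<2$, gives $\|\varphi_*(0)\|\lesssim\|\zeta\|_{a/2}$.

For $-\frac12\le\theta\le0$, both $\theta+\frac a2$ and $\frac a2$ belong to $\Sigma_a$. Part (b) bounds both norms by a constant times $N_a(\delta_a\zeta)$. ∎
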